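# Minimizers of $\ell_{2,q}$ regularized group sparse optimization: Leverage bounds, sharp support bounds and the Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many columns of the measurement matrix a minimizer of the $\ell_{2,q}$ regularized model, $0<q<1$, can use. Without groups, the answer is the number $M$ of measurements, because the active columns are linearly independent. With groups, independence fails. Firstly, we give a substitute valid for every matrix: each nonzero group has leverage at least $\frac{1-q}{2-q}$ at a local minimizer, and at least twice this at a global minimizer. Secondly, in joint sparse recovery with any number of channels, local minimizers use at most $\frac{2-q}{1-q}M$ columns and global minimizers at most $\frac{2-q}{2-2q}M$. Thirdly, the same bounds hold up to $\varepsilon M$, for all data simultaneously, for Gaussian matrices with groups of at least logarithmic size. Both constants are optimal in both models. Fourthly, IRLS with thresholding meets the local bounds from almost every initial point.

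**Keywords:** Group sparsity; Joint sparsity; Lower bound; Leverage score; Support size; IRLS

## 1. Introduction

In many recovery problems, the entries of the unknown vanish in prescribed groups. Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbf R^{N_i}$, and split the measurement matrix $A=(A_1,\dots,A_n)\in\mathbf R^{M\times N}$ accordingly. A standard nonconvex model for recovering $x$ from data $d$ is [1,2]
$$
\min_x\ F(x):=\|Ax-d\|^2+\alpha\|x\|_{2,q}^q,\qquad \|x\|_{2,q}^q=\sum_{i=1}^n\|x_i\|^q, \tag{1}
$$
where $\alpha>0$ and $0<q<1$. Our concern is the number of *active columns*,
$$
\nu(x):=\sum_{i:\,x_i\ne0}N_i .
$$

When all $N_i=1$, the active columns of a local minimizer are linearly independent, so $\nu(x)\le M$; see Chen, Xu and Ye [3]. Feng, Yan and Wu [1] extended the lower bound of [3] on nonzero entries to nonzero groups. However, independence enters their local recovery bound and their criterion for local minimality only as an assumption [1, Theorems 4.3 and 5.3, Remark 4.8]. It is also assumed in the local analysis of [2]. We ask what is true in its place: *by how much can $\nu(x)$ exceed $M$?*

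The available bounds grow with the group size. Fixing the direction of each group and applying [3] shows that at most $M$ groups are nonzero, which gives $\nu(x)\le M\max_iN_i$. An important special case is joint sparse recovery [4], in which one matrix with $m$ rows measures $L$ channels and the groups are the rows of the unknown. For $q=1$, Shenouda et al. [5] obtain a solution with at most $\min\{m^2,mL\}$ nonzero rows, and the quadratic order is necessary (Remark 4.3). For $q<1$, we know of no earlier bound that is linear in $m$ and independent of $L$.

The same question appears in transport networks with concave cost. Optimal networks are trees for a single load, but have loops under fluctuating loads or several commodities [6–9]. Bounding $\nu(x)$ bounds the number of these loops.

Our contributions are as follows.

- For an arbitrary matrix, we bound the *leverage* of every nonzero group from below by a constant depending only on $q$; see Theorem 3.1.
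- In joint sparse recovery, every local minimizer has at most $1+\frac{2-q}{1-q}(m-1)$ nonzero rows, and every global minimizer at most $\frac{2-q}{2-2q}m$; see Theorem 4.1. For $q=1/2$, these numbers are $3m-2$ and $3m/2$. The local bound is attained up to an additive constant depending only on $q$; see Theorem 4.2.
- For Gaussian matrices, the same two constants bound $\nu(x)/M$ up to $\varepsilon$, uniformly in the data; see Theorem 5.1. We find the limit of $\nu(x)/M$ at global minimizers, which shows that the global constant is optimal in both models; see Theorem 5.3. The local constant is optimal here too; see Proposition 5.5.
- The local bounds hold for the limit of the IRLS with thresholding algorithm of [1], for almost every initial point; see Theorem 6.1.

Two ideas behind Theorem 3.1 have precedents. Second order conditions underlie the lower bounds of [1,3], and Friedland [10] recently used them with concave penalties to bound supports in spectral sparsification and convex geometry. Measuring the cost of deleting a column by its leverage is familiar from subset selection [11].

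Section 2 fixes the notation, and Section 3 proves the leverage bounds. Sections 4 and 5 treat joint sparse recovery and Gaussian matrices. Section 6 concerns the algorithm, and Section 7 concludes. The probabilistic tools are stated in the Appendix.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{gsupp}(x)=\{i:x_i\neq0\}$. Throughout,
$$
\theta=\frac{1-q}{2-q},\qquad p=\frac q{2-q}=1-2\theta,\qquad \lambda=\frac{\alpha q}2,\qquad \kappa=\frac{\lambda^{1+p}}p,\qquad \phi(t)=\frac t{1+t}.
$$

The usual majorization behind iteratively reweighted least squares (IRLS) is
$$
\alpha t^q\le t^2/\gamma+\kappa\gamma^p,\qquad t\ge0,\ \gamma>0. \tag{2}
$$
For $t>0$, minimizing over $\gamma$ shows that equality holds at $\gamma=t^{2-q}/\lambda$, where $\kappa\gamma^p=t^2/(p\gamma)$. We call $\gamma_i(x):=\|x_i\|^{2-q}/\lambda$ the *weights* of $x$.

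For $\gamma\in[0,\infty)^n$, put
$$
y_i(\gamma)=\gamma_iA_i^T\Big(I+\sum_j\gamma_jA_jA_j^T\Big)^{-1}d,\qquad
\Phi(\gamma)=d^T\Big(I+\sum_j\gamma_jA_jA_j^T\Big)^{-1}d+\kappa\sum_j\gamma_j^p .
$$
Among vectors vanishing where $\gamma$ does, $y(\gamma)$ minimizes $\|Ay-d\|^2+\sum_{\gamma_i>0}\|y_i\|^2/\gamma_i$. The minimum is the first term of $\Phi$. Hence
$$
F(y(\gamma))\le\Phi(\gamma),\qquad \Phi(\gamma(x))\le F(x). \tag{3}
$$
In particular, the weights of a global minimizer of $F$ minimize $\Phi$.

Now fix $x\ne0$, with $G=\operatorname{gsupp}(x)$ and $\gamma=\gamma(x)$. Define
$$
\tilde A=(\sqrt{\gamma_i}A_i)_{i\in G},\qquad \tilde x=(x_i/\sqrt{\gamma_i})_{i\in G}.
$$
Let $U$ be the block diagonal matrix whose blocks are the unit columns $x_i/\|x_i\|$, $i\in G$, so that $U^TU=I$. Let $\Pi$ be the orthogonal projection onto the range of $\tilde A^T$.

If $v_i=\sqrt{\gamma_i}z_i$ on $G$ and $v_i=0$ elsewhere, then $Av=\tilde Az$, and Taylor's formula gives
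$$
\alpha\|x+v\|_{2,q}^q=\alpha\|x\|_{2,q}^q+2\tilde x^Tz+\|z\|^2-(2-q)\|U^Tz\|^2+o(\|z\|^2). \tag{4}
$$
Thus half the Hessian of $F$ in the variable $z$ is
$$
I+\tilde A^T\tilde A-(2-q)UU^T. \tag{5}
$$

**Definition 2.1.** Let $x\neq0$. The *leverage* of group $i\in G$ is $h_i=\|\Pi_{ii}\|$, the norm of the $i$th diagonal block of $\Pi$. We call $x$ a *second order point* if
$$
\Pi\tilde x=\tilde x,\qquad (2-q)\|U^Tz\|^2\le\|z\|^2\quad\text{for all }z\in\ker\tilde A. \tag{6}
$$
We call $x$ a *minimal point* if it minimizes $\|x'\|_{2,q}$ subject to $Ax'=Ax$.

These notions do not depend on $d$ or $\alpha$. By (4), minimal points and nonzero local minimizers of $F$ are second order points. Nonzero global minimizers of $F$ are minimal points. The same holds for any fidelity term or constraint that depends only on $Ax$, so our upper bounds cover those models too.

**Lemma 2.2.** (cf. [1, proof of Theorem 5.3]) *If $x$ is a local minimizer of $F$ among the vectors vanishing outside $\operatorname{gsupp}(x)$, then it is a local minimizer of $F$.*

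**Proof.** Near $x$, adding small groups $v_i$ outside the support lowers the fidelity term by at most $C\sum\|v_i\|$. It raises the penalty by $\alpha\sum\|v_i\|^q$, which is larger. □

Both of our models are cases of
$$
F(X)=\|BX-D\|_F^2+\alpha\sum_{i=1}^n\|X_i\|_F^q, \tag{7}
$$
where $B=(B_1,\dots,B_n)$, $B_i\in\mathbf R^{m\times b}$, $X_i\in\mathbf R^{b\times L}$ and $D\in\mathbf R^{m\times L}$. This is (1) with $A=B\otimes I_L$ and $M=mL$. Joint sparse recovery is the case $b=1$, and (1) with equal group sizes is the case $L=1$. If $X$ has $k$ nonzero groups, then
$$
\frac{\nu(X)}M=\frac{kb}m,\qquad \Pi=H\otimes I_L,\qquad H_{ij}=\sqrt{\gamma_i\gamma_j}\,B_i^T\Big(\sum_{a\in G}\gamma_aB_aB_a^T\Big)^{+}B_j, \tag{8}
$$
where $+$ denotes the pseudoinverse.

## 3. Lower bound theory for leverages

The lower bound of [1] comes from rescaling one group while the others stay fixed. Here the other groups move as well, so that $Ax$ is unchanged.

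**Theorem 3.1.** (Leverage bounds) *Let $A$ be arbitrary.*

(i) *At a second order point, $U^T\Pi U\succeq\theta I$, and $1$ is an eigenvalue of $U^T\Pi U$. In particular, $h_i\ge\theta$ for all $i\in G$.*

(ii) *At a minimal point, $h_i\ge2\theta$ for all $i\in G$.*

**Proof.** Let $P=I-\Pi$, the projection onto $\ker\tilde A$.

*(i).* The inequality in (6) says $\|U^TP\|^2\le1/(2-q)$. Equivalently, $U^TPU\preceq(1-\theta)I$, that is, $U^T\Pi U\succeq\theta I$. The $i$th diagonal entry of $U^T\Pi U$ is at most $h_i$. Finally, $\tilde x=Uw$ with $w_i=\|\tilde x_i\|$, so $\Pi\tilde x=\tilde x$ gives $U^T\Pi Uw=w$.

*(ii).* Suppose $h_i<2\theta=1-p$. Then $P_{ii}\succ pI$. Let $u$ have $i$th block $-P_{ii}^{-1}\tilde x_i$ and all other blocks zero, and set $z=Pu$. We have
$$
\tilde Az=0,\qquad \tilde x^Tz=0,\qquad z_i=-\tilde x_i,\qquad
\|z\|^2=\tilde x_i^TP_{ii}^{-1}\tilde x_i<\|\tilde x_i\|^2/p .
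$$
Put $x'_j=x_j+\sqrt{\gamma_j}z_j$ on $G$ and $x'_j=0$ elsewhere. Then $Ax'=Ax$ and $x'_i=0$. Applying (2) with the weights of $x$ to the remaining groups gives
$$
\begin{aligned}
\alpha\|x'\|_{2,q}^q&\le\sum_{j\in G\setminus\{i\}}\big(\|\tilde x_j+z_j\|^2+\|\tilde x_j\|^2/p\big)\\
&=(1+1/p)\|\tilde x\|^2+\|z\|^2-\|\tilde x_i\|^2/p\\
&<(1+1/p)\|\tilde x\|^2=\alpha\|x\|_{2,q}^q .
\end{aligned}
$$
This contradicts minimality. □

**Remark 3.2.** Some structure is needed to bound $\nu(x)/M$, and the group restricted isometry property is not enough. Let $M=2n$, $d=(\mathbf 1^T,0)^T$ and
$$
A_i=\begin{pmatrix}e_i&0\\0&C_i\end{pmatrix},\qquad e_i\in\mathbf R^n,\quad C_i\in\mathbf R^{n\times(b-1)}.
$$
Then $A$ has the group restricted isometry constants of $(C_1,\dots,C_n)$. Replacing a zero group by $(1,0,\dots,0)^T$ changes $F$ by $\alpha-1$. So for $\alpha<1$, every global minimizer has $\nu(x)=Mb/2$.

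## 4. The support bound for joint sparse recovery

In this section $b=1$, so the $B_i$ are columns and the $X_i$ are rows. We write $B_T$ for the submatrix with columns in $T$.

**Theorem 4.1.** *Let $B$ and $L$ be arbitrary. Suppose $X\ne0$ has $k$ nonzero rows, and let $r=\operatorname{rank}B_G\le m$.*

(i) (local bound) *If $X$ is a second order point, in particular a local minimizer of (7), then*
$$
k\le1+\frac{2-q}{1-q}\,(r-1).
$$

(ii) (global bound) *If $X$ is a minimal point, in particular a global minimizer of (7), then*
$$
k\le\frac{2-q}{2-2q}\,r .
$$

(iii) *The columns of $B_G$ can be partitioned into $\lceil\frac{2-q}{1-q}\rceil$ linearly independent sets in case* (i), *and into $\lceil\frac{2-q}{2-2q}\rceil$ such sets in case* (ii).

**Proof.** By (8), $\Pi_{ii}=H_{ii}I_L$, where $H$ is a $k\times k$ projection of rank $r$. Therefore
$$
(U^T\Pi U)_{ii}=h_i=H_{ii},\qquad \sum_{i\in G}h_i=r .
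$$
By Theorem 3.1(i), $r=\operatorname{tr}U^T\Pi U\ge1+(k-1)\theta$. At a minimal point, Theorem 3.1(ii) gives $r\ge2\theta k$. This proves (i) and (ii).

For $T\subseteq G$, the principal submatrix $H_{TT}$ has norm at most $1$ and rank at most $\operatorname{rank}B_T$. Hence
$$
\#T\cdot\min_ih_i\le\operatorname{tr}H_{TT}\le\operatorname{rank}B_T .
$$
The Rado–Horn theorem [12] states that the columns split into $c$ independent sets if and only if $\#T\le c\operatorname{rank}B_T$ for all $T$. This gives (iii). □

Thus, for $q\le2/3$, the active columns of $B$ at a global minimizer form at most two independent sets. The sharpness of (ii) is proved in Section 5. For (i), a bounded number of channels suffices.

**Theorem 4.2.** (Sharpness of the local bound) *Let $L_0=\lceil1/\theta\rceil+2$, $L\ge L_0$ and $m>L_0$. There exist $B$, $D$ and $\alpha$ for which (7) has a local minimizer with at least*
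$$
\frac{2-q}{1-q}\,(m-L_0)+L_0-1
$$
*nonzero rows.*

**Proof.** Put $m'=m-L_0$, $k'=\lceil m'/\theta\rceil-1$ and $\rho=k'/m'$. Since $1/\theta>2$, we have $2\le\rho<1/\theta$.

*Step 1: construct a tight frame from $L_0$ orthonormal systems.* We use the spectral tetris construction of [13]. Let $t_j$ be the fractional part of $j\rho$, so $t_{m'}=0$. Take the following unit vectors of $\mathbf R^{m'}$:

- the pair $\sqrt{t_j/2}\,e_j\pm\sqrt{1-t_j/2}\,e_{j+1}$, for $1\le j<m'$;
- $\lfloor\rho\rfloor$ copies of $e_1$;
- $\lfloor j\rho\rfloor-\lfloor(j-1)\rho\rfloor-2$ copies of $e_j$, for $2\le j\le m'$.

Their outer products sum to $\rho I$, so there are $k'$ of them. Assign to each its interval $\{j,j+1\}$ or $\{j\}$. Every index lies in at most $\lceil\rho\rceil+2\le L_0$ intervals. Greedy colouring in order of left endpoints therefore gives $L_0$ classes, possibly empty, each consisting of disjoint intervals. We obtain matrices $V_a\in\mathbf R^{m'\times k_a}$, $1\le a\le L_0$, with
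$$
V_a^TV_a=I,\qquad \sum_aV_aV_a^T=\rho I,\qquad \sum_ak_a=k' .
$$

*Step 2: construct a stationary point.* Let $Q_a\in\mathbf R^{k_a\times(k_a+1)}$ have orthonormal rows orthogonal to $\mathbf 1$. With $e_a\in\mathbf R^{L_0}$, set
$$
B^{(a)}=\begin{pmatrix}\rho^{-1/2}V_aQ_a\\(k_a+1)^{-1/2}e_a\mathbf 1^T\end{pmatrix},\qquad B=(B^{(1)},\dots,B^{(L_0)}).
$$
Then $BB^T=I_m$ and
$$
(B^{(a)})^TB^{(a)}=\rho^{-1}Q_a^TQ_a+\frac{\mathbf 1\mathbf 1^T}{k_a+1}\succeq\rho^{-1}I. \tag{9}
$$
Let every row of $X$ in class $a$ be the $a$th coordinate vector of $\mathbf R^L$. Then $X$ has $k'+L_0$ nonzero rows, all of weight $1/\lambda$. Each column of $X$ lies in the row space of $B$, so $B^TBX=X$. With $D=(1+\lambda)BX$, the stationarity equation $B^T(BX-D)+\lambda X=0$ holds.

*Step 3: verify local minimality.* Here $H=B^TB$ and $\tilde A^T\tilde A=\Pi/\lambda$, so
$$
(I+\tilde A^T\tilde A)^{-1}=I-\frac{\Pi}{1+\lambda}.
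$$
Thus (5) is positive definite if and only if $(2-q)U^T(I-\frac{\Pi}{1+\lambda})U\prec I$, that is, $U^T\Pi U\succ(1+\lambda)\theta I$.

The entries of $U^T\Pi U$ are $H_{ij}\langle X_i,X_j\rangle$, so it is block diagonal with the blocks (9). Choose $\alpha$ so small that $(1+\lambda)\theta<1/\rho$. Then $X$ is a strict local minimizer. □

**Remark 4.3.** No linear bound holds for $q=1$. Take $n=m(m+1)/2$ unit columns with the matrices $B_iB_i^T$ linearly independent. If $BX=BB^T$, then $\sum\|X_i\|\ge\operatorname{tr}BX=n$. Equality forces each $X_i$ to be a multiple of $B_i^T$, and hence $X=B^T$. The unique minimizer therefore has $m(m+1)/2$ nonzero rows.

**Remark 4.4.** Let $B$ be the incidence matrix of a graph on $v$ vertices, with rescaled columns. Minimal points then correspond to multicommodity flows minimizing $\sum_ec_e\|X_e\|^q$, with $c_e>0$. This is the fluctuating load model of [6,7] after elimination of the conductances, whose cost exponent is $p$. By Theorem 4.1, an optimal network has at most $(v-1)/(1-p)$ edges, whatever the loads. For $p\le1/2$, it is a union of two forests.

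## 5. The support bound for Gaussian matrices

In this section, $B\in\mathbf R^{m\times nb}$ has independent $N(0,1/m)$ entries. We put $\mu=m/b$ and assume $n\ge\mu\ge1$. A point with $k$ nonzero groups has $\nu/M=k/\mu$. The facts (P1)–(P4) are stated in the Appendix.

### 5.1. A bound uniform in the data

The proof of Theorem 4.1 used that the diagonal blocks of $\Pi$ are multiples of the identity. For Gaussian blocks this is approximately true. The difficulty is that the weights depend on $B$ and may range over arbitrarily many scales.

**Theorem 5.1.** *For $\varepsilon\in(0,1)$ there is $C=C(q,\varepsilon)$ with the following property. Suppose $\mu\ge C$ and $b\ge C\log(en/\mu)$. Then, with probability at least $1-e^{-m/C}$, for all $L$,*
$$
\nu(X)\le\Big(\frac{2-q}{1-q}+\varepsilon\Big)M\quad\text{at every second order point},
$$
$$
\nu(X)\le\Big(\frac{2-q}{2-2q}+\varepsilon\Big)M\quad\text{at every minimal point}.
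$$
*In particular, these bounds hold for the local and global minimizers of (7), respectively, simultaneously for all $D$ and $\alpha$.*

**Proof.** Fix $\vartheta\in\{\theta,2\theta\}$ and set
$$
j=\lceil\mu/\vartheta\rceil,\qquad k=\lceil(1/\vartheta+\varepsilon)\mu\rceil,\qquad \sigma=(\vartheta^{-1/2}-1)^2/4 .
$$
Choose $\delta\in(0,1)$ with $(1/\vartheta+\varepsilon)(\vartheta-5\delta)>1$. For large $C$, we have $k\ge j+1$ and $1/(\sigma\mu)\le\delta$. By Theorem 3.1, it suffices to exclude a point with $k$ or more nonzero groups, all of leverage at least $\vartheta$. We may assume $k\le n$.

For weights $\gamma$ on a set $T$, write $W=\sum_{i\in T}\gamma_iB_iB_i^T$ and $W_i=W-\gamma_iB_iB_i^T$. Let $\mathcal E$ be the set of powers of $1+\delta$ in $[\sigma\vartheta/18,1]$.

*Step 1: define the good event.* We require:

(a) $\|B_i\|\le3$ for all $i$, and $\sum_{i\in J}B_iB_i^T\succeq\sigma I$ whenever $\#J=j$;

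(b) whenever $\#T=k$, $\gamma\in\mathcal E^T$, $i\in T$ and $W_i\succeq\sigma I$,
$$
\big\|B_i^TW_i^{-1}B_i-m^{-1}\operatorname{tr}(W_i^{-1})I\big\|\le\delta .
$$

For fixed $T$ and $\gamma$, the matrices $B_i$ and $W_i$ are independent. By (P1) and (P2), the probability of failure is at most
$$
ne^{-m/2}+\binom nje^{-\sigma m/2}+2k\binom nk(\#\mathcal E)^k\,9^be^{-cm}.
$$
The logarithm of each prefactor is at most $C'(\mu\log(en/\mu)+b)\le2C'm/C$, where $c,C'$ depend only on $q,\varepsilon$. For large $C$, the total over both values of $\vartheta$ is at most $e^{-m/C}$.

*Step 2: reduce to weights in $\mathcal E$.* Suppose (a) and (b) hold and a point as above exists. Keep only a set $T$ of $k$ of its groups. By (a), $W$ is invertible. Dropping the other groups decreases the matrix inverted in (8), so $\|\gamma_iB_i^TW^{-1}B_i\|\ge\vartheta$ on $T$.

Rescale the weights so that the $(j+1)$st largest equals $1$, and let $T_0=\{i\in T:\gamma_i\le1\}$. Replace every weight above $1$ by $1$. This decreases $W$, so the leverages on $T_0$ remain at least $\vartheta$. At least $j+1$ weights now equal $1$, so $W_i\succeq\sigma I$ for all $i\in T$. Consequently $\vartheta\le9\gamma_i/\sigma$ on $T_0$.

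Round each weight down to a power of $1+\delta$. The new weights lie in $\mathcal E$, and still $W_i\succeq\sigma I$. The leverages on $T_0$ are at least $\vartheta/(1+\delta)\ge\vartheta-\delta$.

*Step 3: compare traces.* With these weights, the Woodbury identity gives
$$
H_{ii}=\gamma_iB_i^TW^{-1}B_i=\phi(\gamma_iB_i^TW_i^{-1}B_i).
$$
Put $t=m^{-1}\operatorname{tr}W^{-1}$. The matrix $W_i^{-1}-W^{-1}$ has rank at most $b$ and norm at most $1/\sigma$. Hence $|m^{-1}\operatorname{tr}W_i^{-1}-t|\le\delta$. Since $\gamma_i\le1$ and $\phi$ is $1$-Lipschitz on $[0,\infty)$, (b) shows that every eigenvalue of $H_{ii}$ is within $2\delta$ of $\phi(\gamma_it)$.

It follows that $\phi(\gamma_it)\ge\vartheta-3\delta$ on $T_0$. The same holds on $T\setminus T_0$, because all weights there equal $1$ and $T_0$ contains an index of weight $1$. Therefore
$$
m=\sum_{i\in T}\operatorname{tr}H_{ii}\ge kb(\vartheta-5\delta)>m,
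$$
a contradiction. □

### 5.2. The limiting support size of global minimizers

From now on, $D\ne0$ is deterministic, with stable rank $\varrho=\|D\|_F^2/\|D\|^2\in[1,m]$. Put
$$
R(\gamma)=\Big(I_m+\sum_i\gamma_iB_iB_i^T\Big)^{-1},\qquad S(\gamma)=\frac{\operatorname{tr}D^TR(\gamma)D}{\|D\|_F^2},\qquad f(\gamma)=\frac{\operatorname{tr}R(\gamma)}m .
$$
We measure the regularization by $\beta=\kappa\mu/\|D\|_F^2$, which increases from $0$ to $\infty$ with $\alpha$. Then
$$
\frac{\Phi(\gamma)}{\|D\|_F^2}=S(\gamma)+\frac\beta\mu\sum_i\gamma_i^p . \tag{10}
$$

For fixed $\gamma$, the law of $R(\gamma)$ is invariant under orthogonal conjugation. When $\|R\|\le1$, the function $O\mapsto\operatorname{tr}(D^TORO^TD)/\|D\|_F^2$ on $SO(m)$ is $2\varrho^{-1/2}$-Lipschitz, with mean $\operatorname{tr}R/m$. Thus (P3) gives, for $m\ge3$,
$$
\mathbb P\big(|S(\gamma)-f(\gamma)|>\delta\big)\le2e^{-c\delta^2m\varrho}. \tag{11}
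$$

Let $s(\gamma)\in(0,1]$ be the unique solution of the Marchenko–Pastur equation
$$
s+\frac1\mu\sum_i\phi(\gamma_is)=1. \tag{12}
$$
The left side increases in $s$ and in each $\gamma_i$. So $s(\gamma)$ is continuous and nonincreasing in each coordinate, and $s((1+\delta)\gamma)\ge s(\gamma)/(1+\delta)$.

We consider sequences of problems with
$$
\mu\to\infty,\qquad n\ge\frac{\mu}{2\theta},\qquad \log(en/\mu)=o\big(\min\{b\varrho,m\}\big). \tag{13}
$$

**Lemma 5.2.** *Assume (13), and fix $\beta,\gamma_0,\varepsilon>0$. With probability tending to $1$, we have $S(\gamma)\ge s(\gamma)-\varepsilon$ for all $\gamma$ satisfying*
$$
\gamma_i\in\{0\}\cup[\gamma_0,\infty),\qquad \sum_i\gamma_i^p\le\mu/\beta. \tag{14}
$$

**Proof.** Fix $\delta\in(0,1)$. Constants below may depend on $q,\beta,\gamma_0,\delta$.

*Step 1: discretize.* Round each nonzero $\gamma_i$ up to $\gamma_i'=\gamma_0(1+\delta)^{a_i-1}$ with an integer $a_i\ge1$. Put $a_i=\gamma'_i=0$ elsewhere. Then
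$$
S(\gamma)\ge S(\gamma'),\qquad s(\gamma')\ge s(\gamma)-\delta,\qquad \sum_i(\gamma_i')^p\le2\mu/\beta .
$$
The last inequality implies $\sum a_i\le K:=\lceil C\mu\rceil$. So the number of possible $\gamma'$ is at most
$$
\binom{n+K}K\le\exp\big(C'\mu\log(en/\mu)\big)=e^{o(m\varrho)} .
$$

*Step 2: remove large weights.* Choose a constant $\Lambda$ with $2/(\beta\Lambda^p)\le\delta$. Form $\gamma''$ from $\gamma'$ by replacing the entries above $\Lambda$ by zero. At most $\delta\mu$ groups change, so $R(\gamma'')-R(\gamma')$ has rank at most $\delta m$ and norm at most $1$. Hence
$$
f(\gamma')\ge f(\gamma'')-\delta,\qquad s(\gamma'')\ge s(\gamma').
$$

*Step 3: estimate the mean.* Let $R=R(\gamma'')$ and $\bar s=\mathbb Ef(\gamma'')$. For a column $u$ of $B$ with weight $\gamma''_u$, let $R_u$ be the same inverse with that column omitted. The Sherman–Morrison formula gives
$$
m-\operatorname{tr}R=\sum_u\phi(\gamma''_u\,u^TR_uu).
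$$
Also, $\mathbb E\,u^TR_uu=m^{-1}\mathbb E\operatorname{tr}R_u\le\bar s+1/m$. By concavity of $\phi$,
$$
1-\bar s\le\frac1\mu\sum_i\phi\big(\gamma_i''(\bar s+1/m)\big).
$$
Comparison with (12) yields $\bar s+1/m\ge s(\gamma'')$.

*Step 4: conclusion.* Let $\Gamma$ be the diagonal matrix of the column weights $\gamma''_u$. The gradient of $f(\gamma'')$ with respect to $B$ is $-\frac2mR^2B\Gamma$. Since $\|R^2B\Gamma^{1/2}\|\le1$, its Frobenius norm is at most $2\sqrt{\Lambda/m}$. The entries of $B$ have variance $1/m$, so (P3) gives
$$
\mathbb P\big(f(\gamma'')<\bar s-\delta\big)\le e^{-\delta^2m^2/(8\Lambda)}.
$$
As $\varrho\le m$, this estimate and (11) survive a union bound over all $\gamma'$. On the resulting event,
$$
S(\gamma)\ge f(\gamma')-\delta\ge f(\gamma'')-2\delta\ge s(\gamma'')-3\delta-\tfrac1m\ge s(\gamma)-4\delta-\tfrac1m .
$$
It remains to take $\delta<\varepsilon/5$. □

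Elementary calculus shows that, with $c_p=p^{-p}(1-p)^{p-1}$,
$$
\Delta(t):=t^p-c_p\phi(t)\ge0\qquad(t\ge0). \tag{15}
$$
The only positive zero of $\Delta$ is $t_*=(1-p)/p$, and $\phi(t_*)=1-p=2\theta$. This is the leverage bound of Theorem 3.1(ii).

**Theorem 5.3.** (Gaussian limit) *Assume (13). Fix $s_*\in(0,1)$ and choose $\alpha$ so that*
$$
\beta c_p=\frac{s_*^{1+p}}{p+(1-p)s_*}. \tag{16}
$$
*Then, in probability and uniformly over the global minimizers $X$ of (7),*
$$
\frac{\nu(X)}M\longrightarrow(1-s_*)\,\frac{2-q}{2-2q}.
$$

**Proof.** The function $g(s)=s+\beta c_ps^{-p}(1-s)$ is strictly convex on $(0,1]$. Condition (16) says that $g'(s_*)=0$.

*Step 1: bound the optimal value from above.* Give the weight $t_*/s_*$ to the first $\lfloor(1-s_*)\mu/(2\theta)\rfloor$ groups, and weight zero to the others. By (P4) and (11), $S$ tends to $s_*$ at these weights. Since $t_*^p=2\theta c_p$, the second term of (10) tends to $\beta c_ps_*^{-p}(1-s_*)$. Hence the minimum of (10) is at most $g(s_*)+o_{\mathbb P}(1)$.

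*Step 2: bound it from below.* Let $X$ be a global minimizer, with weights $\gamma$ and $k$ nonzero groups. By (P1) and (13), all $\|B_i\|\le3$ with probability tending to $1$. Testing the positive semidefinite matrix (5) on the $i$th column of $U$, as in [1, Theorem 3.1], gives $\gamma_i\|B_i\|^2\ge1-q$ on the support. Moreover, $\Phi(\gamma)\le\Phi(0)$. Thus (14) holds with $\gamma_0=(1-q)/9$, and $k/\mu\le1/(\beta\gamma_0^p)$.

Write $s=s(\gamma)$. By (3), Step 1 and Lemma 5.2, followed by (12),
$$
g(s_*)+o_{\mathbb P}(1)\ \ge\ s+\frac\beta\mu\sum_i\gamma_i^p\ =\ g(s)+\frac{\beta s^{-p}}\mu\sum_i\Delta(\gamma_is).
$$
The error is uniform over $X$. Therefore $s\to s_*$ and $\mu^{-1}\sum_i\Delta(\gamma_is)\to0$ in probability.

*Step 3: count the groups.* Let $\varepsilon>0$. By (15), the uniqueness of $t_*$ and $\Delta(t)\to\infty$, there is $C_\varepsilon$ such that
$$
|\phi(t)-2\theta|\le\varepsilon+C_\varepsilon\Delta(t)\qquad\text{for }t\ge\gamma_0s_*/2 .
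$$
With probability tending to $1$, this applies to $t=\gamma_is$ on the whole support. Summing and using (12), we obtain
$$
\Big|1-s-\frac{2\theta k}\mu\Big|\le\frac{\varepsilon}{\beta\gamma_0^p}+o_{\mathbb P}(1).
$$
Since $\varepsilon$ is arbitrary, $k/\mu\to(1-s_*)/(2\theta)$. □

**Remark 5.4.** Suppose $n/\mu$ is bounded. Then (13) allows $b=1$ with $D=I_m$, and also $L=1$ with $b\to\infty$. Since $s_*$ can be arbitrarily small, the global constant in Theorems 4.1 and 5.1 cannot be lowered. Moreover, whenever $s_*<p$, the active columns of every global minimizer are linearly dependent with probability tending to $1$.

### 5.3. Local minimizers with large support

**Proposition 5.5.** *Fix integers $\mu<k<\mu/\theta$ and $n\ge k$, and let $b\to\infty$ with $m=\mu b$. For every sufficiently small fixed $\beta>0$, with probability tending to $1$, problem (7) has a local minimizer with exactly $k$ nonzero groups.*

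**Proof.** Use only the first $k$ groups, with weights $\gamma\in(0,\infty)^k$. By (P4) and (11), $S(\gamma)\to s(\gamma)$ in probability for each $\gamma$. Since $S$ is monotone in each coordinate and $s$ is continuous, the convergence is uniform on compact sets. So (10) converges in the same sense to $\Psi(\gamma)=s(\gamma)+\frac\beta\mu\sum\gamma_i^p$.

The variables $\eta_i=\phi(\gamma_is(\gamma))$ identify $(0,\infty)^k$ homeomorphically with $\{\eta\in(0,1)^k:\sum\eta_i<\mu\}$. The inverse is given by $s=1-\mu^{-1}\sum\eta_i$ and $\gamma_i=\eta_i/((1-\eta_i)s)$. In these variables,
$$
\Psi=s+\frac{\beta s^{-p}}\mu\sum_i\omega(\eta_i),\qquad \omega(t)=\Big(\frac t{1-t}\Big)^p,\qquad \omega''(t)=\frac{2p(t-\theta)\,\omega(t)}{t^2(1-t)^2}.
$$

Let $\Omega$ be the open subset where all $\eta_i>\theta$. There $0<s<s_1:=1-k\theta/\mu$, and Jensen's inequality gives
$$
\Psi\ge\psi(s):=s+\frac{\beta k}\mu\,s^{-p}\,\omega\Big(\frac{\mu(1-s)}k\Big),
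$$
with equality exactly when all $\eta_i$ are equal. We have $\psi(s)\to\infty$ as $s\to0$. For small $\beta$, also $\psi(s_1/2)<s_1<\psi(s_1)$. Hence the minimizers of $\Psi$ on $\Omega$ form a nonempty compact set.

Take a compact neighbourhood of this set in $\Omega$. On its boundary, $\Psi$ exceeds the minimum by a positive amount. So, with probability tending to $1$, $\Phi$ has a local minimizer $\gamma$ in $(0,\infty)^k$.

Let $y=y(\gamma)$. The equation $\partial\Phi/\partial\gamma_i=0$ reads $\|y_i\|^2=(\lambda\gamma_i)^{1+p}$, which means $\gamma(y)=\gamma$. For $x$ near $y$ with the same group support, (3) gives
$$
F(x)\ge\Phi(\gamma(x))\ge\Phi(\gamma)\ge F(y).
$$
Lemma 2.2 completes the proof. □

Taking $\mu$ large and $k=\lceil\mu/\theta\rceil-1$ shows that the local constant in Theorem 5.1 is optimal.

## 6. IRLS with thresholding

Fix a threshold $\tau>0$. In our notation, Algorithm 2 of [1] starts from $x^0$ with all $\|x^0_i\|\ge\tau$. It obtains $x^{t+1}$ from $y(\gamma(x^t))$ by setting the groups of norm less than $\tau$ to zero. By [1, Lemma 6.2 and Theorem 6.6], the group support is eventually constant and $x^t$ converges to a stationary point.

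Stationarity alone does not give our bounds. To obtain (6), we follow the stable manifold approach of Lee et al. [14]; see [15] for its use with other reweighted methods.

**Theorem 6.1.** *Let $A,d,\alpha,\tau$ be arbitrary. For almost every admissible $x^0$, the limit of the algorithm is zero or a second order point. Hence the local bounds of Theorems 4.1 and 5.1 apply to it.*

**Proof.** For nonempty $G$, use the coordinates $\xi_i=\log\gamma_i$, $i\in G$. For nonempty $G'\subseteq G$, define
$$
J_{G,G'}(\xi)=\big((2-q)\log\|y_i(\gamma)\|-\log\lambda\big)_{i\in G'}
$$
on the open set where these $y_i(\gamma)$ are nonzero. Each step with a nonzero result applies one of these maps.

Form $\tilde A$ from the weights $\gamma$, and put
$$
Q=(I+\tilde A^T\tilde A)^{-1},\qquad u_i=\frac{y_i}{\|y_i\|},\qquad w_i=\frac{\|y_i\|}{\sqrt{\gamma_i}}.
$$
Differentiating the equations $A_i^T(Ay-d)+y_i/\gamma_i=0$, $i\in G$, gives
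$$
\frac{\partial(J_{G,G'})_i}{\partial\xi_j}=(2-q)\,w_i^{-1}\,u_i^TQ_{ij}u_j\,w_j,\qquad i,j\in G'. \tag{17}
$$
This square matrix is similar to a positive definite one. So each $J_{G,G'}$ is a submersion, and preimages of null sets under it are null. The same holds for the initial map $x^0\mapsto\xi$.

Suppose the limit $x^*$ is nonzero. Nonzero groups of the iterates have norm at least $\tau$, so the support $G$ of $x^*$ is the eventual support. Hence $x^*=y(\gamma(x^*))$, and $x^*$ corresponds to a fixed point of $J_{G,G}$. The formula for $y$ shows that $\Pi\tilde x^*=\tilde x^*$.

By (17), the Jacobian at this fixed point is similar to $(2-q)U^TQU$. Since $Q\succeq I-\Pi$, it has an eigenvalue greater than $1$ unless (6) holds.

Suppose (6) fails. The map $J_{G,G}$ is a local diffeomorphism, so the center-stable manifold theorem [16, Theorem III.7] applies. It gives a neighbourhood of the fixed point such that the points whose forward orbits remain in it lie in a submanifold of positive codimension. Countably many such neighbourhoods cover all fixed points violating (6).

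A run converging to one of these points therefore enters a fixed null set after finitely many steps. There are only countably many finite compositions of the maps $J_{G,G'}$, so the initial points of such runs form a null set. □

## 7. Conclusion

For the $\ell_{2,q}$ model, a lower bound on leverages takes the place of linear independence of the active columns. For joint sparse recovery, and asymptotically for Gaussian matrices with large groups, the ratio of active columns to measurements is at most $\frac{2-q}{1-q}$ at local minimizers and at most half of this at global minimizers. Neither constant can be improved.

Two finer questions remain. Theorems 4.1 and 4.2 determine the largest local support only up to an additive constant depending on $q$. Our proof that the global constant is sharp uses groups of growing size, and does not give the best constant for a fixed number of channels.

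## 8. Appendix

Below, $Z$ and $Z_j$ have $m$ rows and independent $N(0,1/m)$ entries.

**(P1)** [17, Theorem II.13] If $Z$ has $m'$ columns, then $\|Z\|\le1+\sqrt{m'/m}+t$ with probability at least $1-e^{-mt^2/2}$. If $m'\ge m$, its $m$th singular value is at least $\sqrt{m'/m}-1-t$ with probability at least $1-e^{-mt^2/2}$.

**(P2)** If $Z$ has $b$ columns and $0\preceq Q\preceq\sigma^{-1}I$ is fixed, then
$$
\mathbb P\big(\|Z^TQZ-m^{-1}\operatorname{tr}(Q)I\|>\delta\big)\le2\cdot9^be^{-cm},\qquad c=c(\sigma,\delta)>0 .
$$
This is the Hanson–Wright inequality [18] applied on a $1/4$-net of the unit sphere of $\mathbf R^b$.

**(P3)** [19] A $K$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/(2K^2)}$. A function of a Haar distributed element of $SO(m)$, $m\ge3$, that is $K$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2/K^2}$. Here $c>0$ is absolute.

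**(P4)** [20] Let $Z_1,\dots,Z_a$ be independent, with $m_j$ columns and $m_j/m\to\rho_j\in(0,\infty)$. For fixed $\gamma_j>0$, the quantity $m^{-1}\operatorname{tr}(I+\sum_j\gamma_jZ_jZ_j^T)^{-1}$ converges in probability to the solution $s\in(0,1)$ of $s+\sum_j\rho_j\phi(\gamma_js)=1$.
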